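# Hidden Lags in Bayesian Context Trees: Detection, Coverage and Bimodality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayesian Context Trees (BCT) posterior for $k$th order chains whose dependence is invisible at all depths smaller than $k$, and we determine, up to a constant factor, how many observations it needs to discover the dependence. If $\mu_0\ge\mu_1$ are the two largest symbol probabilities, the answer is

$$\mu_0^{-k}\,(\log k)^{\log(\mu_0/\mu_1)/\log(3/2)},$$

for every value of the prior hyperparameter and every maximal depth $D\ge k$. Below this threshold the posterior concentrates on the empty tree, and above it on trees of depth at least $k$. For a non-uniform marginal, the fraction of the data on which these trees use the lag rises only at an exponentially larger sample size, along a Gaussian profile. Finally, when $\mu_0>\mu_1$, the bimodal entropy posterior observed at lag three does not persist at the threshold: the model posterior splits, while the entropy posterior stays concentrated at a single, incorrect value.

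## 1 Introduction

Context-tree models describe a discrete time series by letting the length of its memory depend on the most recent symbols. The Bayesian Context Trees framework of Kontoyiannis et al. (2022), built on the context tree weighting algorithm of Willems et al. (1995), allows exact Bayesian inference for these models. Papageorgiou and Kontoyiannis (2022), referred to below as PK, represented its posterior as a branching process. They used this to prove consistency, to identify the limiting model $T_\infty$ when the maximal depth $D$ is too small, and to sample from the posterior of the entropy rate.

One example in PK behaves unlike the others. In it, $X_i$ depends on the past only through $X_{i-3}$, so $T_\infty$ is the empty tree for $D<3$. With 1450 observations, the posterior is divided between the empty tree and trees of depth three, and the entropy posterior has two separated modes. This suggests a question. *If the dependence is hidden at lag $k$, when does the posterior find it, and what does the posterior look like at that moment?*

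Our first contribution, Theorem 4.1, is that the discovery occurs when the sample size $n$ is of order

$$n_k=\mu_0^{-k}(\log k)^{\kappa},\qquad \kappa=\frac{\log(\mu_0/\mu_1)}{\log(3/2)},\tag{1.1}$$

where $\mu_0\ge\mu_1$ are the two largest probabilities in the marginal law $\mu$. The exponential rate is the min-entropy of $\mu$. A single branch would need about $k^2\mu_0^{-k}$ observations to pay for itself. The smaller factor $(\log k)^\kappa$ is achieved by a fern-shaped tree, and the main work is to show that all other trees together do no better.

The second contribution describes what has been learned by then. Theorem 4.2 shows that the lag is used on a typical past only when $\log n\approx kH(\mu)$, where $H$ is the Shannon entropy. For $\mu=(0.6,0.4)$, the two scales are $(5/3)^k\log k$ and roughly $1.96^k$. Theorem 4.3 shows that the entropy posterior does not react to the discovery at all. The tools are developed in Section 3, and four lemmas are proved in the supplementary material.

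We close with related work. The consistency theorems of PK, Kontoyiannis (2022) and Csiszár and Talata (2006) concern a fixed source. The closest finite-sample result we know is the under-estimation bound of Garivier and Leonardi (2011, Theorem 2.18) for penalised likelihood and algorithm Context. It is one-sided, and here it is informative only for $n$ beyond $p_{\min}^{-2k}$, where $p_{\min}$ is the smallest transition probability. Kim and Ročková (2023) study deep isolated signals as an obstacle to MCMC mixing. Ost and Takahashi (2023) recover the lags of mixture transition models from far fewer observations, so (1.1) is a property of the BCT posterior and not an information-theoretic limit.

Several techniques are borrowed. Fractional moments were applied to similar recursions in hierarchical pinning models by Giacomin et al. (2010); see also Derrida and Retaux (2014). Lemma 3.3 combines the forward–backward martingale decomposition of Lyons and Zheng (1988) with the method of mixtures (de la Peña et al., 2004). Treating periodic words separately is standard in the analysis of suffix trees (Jacquet and Szpankowski, 1994).

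## 2 Bayesian context trees and hidden lags

Let $A=\{0,\ldots,m-1\}$ with $m\ge2$, and let the data be $x=X_{-D+1}^n$. A context $s=s_1\cdots s_d$ *occurs* at time $i$ if $X_{i-l}=s_l$ for $1\le l\le d$. Its children are the contexts $sj$, $j\in A$, and the root is the empty context $\lambda$. Let $a_s(j)$ count the times $1\le i\le n$ at which $s$ occurs and $X_i=j$, and put $M_s=\sum_ja_s(j)$.

**Hidden lags.** Fix a law $\mu$ with $\mu_0\ge\cdots\ge\mu_{m-1}>0$, and fix $\varepsilon>0$. A stationary $k$th order Markov chain has *hidden lag $k$* if:

- **(H1)** any $k$ consecutive symbols are i.i.d. with law $\mu$;
- **(H2)** every transition probability is at least $\varepsilon$;
- **(H3)** for each $v\in A^{k-1}$, the mutual information between $X_i$ and $X_{i-k}$, given that $v$ occurs at time $i$, is at least $\varepsilon$.

Condition (H1) says exactly that the marginal is $\mu$ and $T_\infty=\{\lambda\}$ for all $D<k$. Write $Q_v(i,j)$ for the probability that $j$ follows the context $vi$. Then (H1) gives $\mu Q_v=\mu$.

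The example in PK has $Q_v=Q$ for all $v$. Its matrix contains zeros, but every positive $Q$ with unequal rows gives a chain in our class. So does a noisy parity of any set of lags whose largest element is $k$.

For $|s|\le k$ define

$$\mu(s)=\prod_l\mu_{s_l},\qquad \nu_s=n\mu(s)=\mathbb EM_s,\qquad N_s=\nu_s\,\mu_0^{k-|s|}.$$

Thus $N_s$ is the largest expected count among the descendants of $s$ at depth $k$. Also put $\vartheta=\mu_0/\mu_1=(3/2)^\kappa$, $b=(m-1)/2$ and $r=(m-1)^2/2$.

**The prior.** Fix $\beta\in(0,1)$ and $D\ge k$. Starting from the root, each node at depth less than $D$ is a leaf with probability $\beta$ and otherwise has $m$ children. Each leaf $s$ has an independent $\mathrm{Dir}(1/2,\ldots,1/2)$ parameter $\theta_s$. Let $P_{e,s}$ be the marginal probability, under this Dirichlet law, of the symbols that follow $s$.

**The posterior.** Put $L_s=P_{e,s}/\prod_j\mu_j^{a_s(j)}$. We identify a proper subtree rooted at $u$ with its set $S$ of internal nodes, write $\partial S$ for its leaves, and give it the weight

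$$w(S)=(1-\beta)^{|S|}\,\beta^{\#\{s\in\partial S:\,|s|<D\}}\prod_{s\in\partial S}L_s .$$

The total weight at $u$ is $W_u=P_{w,u}/\prod_j\mu_j^{a_u(j)}$, where $P_{w,u}$ is the usual weighted probability. It satisfies

$$W_s=\beta L_s+(1-\beta)\prod_jW_{sj},\qquad |s|<D.\tag{2.1}$$

By the branching representation (PK, Proposition 3.2), given that $u$ is a node of $T$, the posterior law of the subtree at $u$ is $w(S)/W_u$.

Let $K_s=\sum_ja_s(j)\log[a_s(j)/(M_s\mu_j)]\ge0$, with $K_s=0$ if $M_s=0$. The Krichevsky–Trofimov bounds (PK, Lemma 4.1) give, uniformly in the counts,

$$\log L_s=K_s-b\log(1+M_s)+O(1).\tag{2.2}$$

**Conventions.** Limits are taken as $k\to\infty$, and $k$ is assumed large. The chain, $D$ and $n$ may vary with $k$. Positive constants $c,C$ may change from line to line. They depend only on $\mu,\varepsilon,\beta$ and, where (3.1) below is assumed, on $\gamma$. An event is *overwhelming* if its complement has probability $o(e^{-tk})$ for every fixed $t$, uniformly in its parameters. An intersection of $e^{O(k)}$ such events is again overwhelming.

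## 3 Fluctuations and a Poisson model

### 3.1 Fluctuations of the counts

The three lemmas here are proved in Section A. Several statements concern the range

$$e^{\gamma k}\le n\le k\,n_k,\tag{3.1}$$

where $\gamma>0$ is arbitrary but fixed.

**Lemma 3.1.** *If $g\ge k^4$, $E\in\sigma(X_l;l\le0)$ and $F\in\sigma(X_l;l\ge g)$, then*

$$|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|\le e^{-cg/k^2}\,\mathbb P(E)\mathbb P(F).$$

*Hence $\mathrm{Var}\sum_{i=1}^nf(X_{i-k}^i)\le Ck^4n\,\mathbb Ef^2$ for every $f$ and $n$. Also, the joint law of $e^{O(k)}$ segments separated by gaps of at least $k^4$ is at most twice the product of their laws.*

**Lemma 3.2.** *Under (3.1), the following event is overwhelming:*

*(a) $M_s\le k^{1.1}(1+\nu_s)$ whenever $|s|\le k$;*

*(b) $|a_s(j)-\nu_s\mu_j|\le\nu_s\mu_j/k$ for all $j$, whenever $|s|<k$ and $\nu_s\ge k^{10}$.*

**Lemma 3.3.** *Let $U$ be a set of contexts shorter than $k$, none an ancestor of another, and let $\sigma_s>0$ and $t>0$. With probability at least $1-e^{-t}$,*

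$$\sum_{s\in U}\frac{M_s}{M_s+\sigma_s}K_s\le C\Big(t+\sum_{s\in U}\log(1+M_s/\sigma_s)\Big).$$

### 3.2 The Poisson model

We first remove the dependence on $D$. Always $P_{w,s}\le1$, and $P_{w,s}=1/m$ when $M_s=1$. So set

$$\overline W_s=m^{-\mathbf 1\{M_s=1\}}\prod_j\mu_j^{-a_s(j)},\qquad |s|=k,$$

and define $\overline W_s$ for $|s|<k$ by the recursion (2.1). Then $W_s\le\overline W_s$.

In the *Poisson model* $\tilde{\mathbb P}$, the counts $a_{vi}(j)$, $|v|=k-1$, are independent Poisson variables with means $\nu_{vi}Q_v(i,j)$. Counts at shorter contexts are obtained by summation. Define

$$\phi_s=\tilde{\mathbb E}\,\overline W_s^{1/2},\qquad y_s=(1+\nu_s)^{b/2}\phi_s .$$

**Proposition 3.1.** *There are constants $c_*\in(0,1]$ and $C_2$ such that every $s$ with $N_s\le c_*(\log k)^\kappa$ has $y_s\le e^k$, and has $y_s\le C_2$ if also $\log\nu_s\ge\sqrt k$.*

Contexts with $N_s\le c_*(\log k)^\kappa$ will be called *quiet*. Their descendants down to depth $k$ are also quiet.

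*Proof.* **Step 1: Moment bounds.** Let $|s|<k$. Given $M_s=M$, the vector $a_s$ is multinomial with parameter $\mu$, so $\tilde{\mathbb E}L_s=1$.

Moreover $\tilde{\mathbb E}[e^{K_s/2}\mid M_s]\le C$. To see this for $M\ge1$, note that $K_s\ge c|a_s-M\mu|^2/M$ by Pinsker's inequality. Vectors with all entries at least $M\mu_{m-1}/2$ have probability at most $CM^{-b}e^{-K_s}$ by Stirling's formula, so they contribute a bounded Gaussian sum. The others have probability at most $e^{-K_s}$ and $K_s\ge cM$, so they contribute at most $(M+1)^me^{-cM}$.

By (2.2), therefore, $\tilde{\mathbb E}L_s^{1/2}\le C(1+\nu_s)^{-b/2}$. Taking square roots in (2.1) and using the independence of the children gives, for a constant $C_1$,

$$\phi_s\le C_1(1+\nu_s)^{-b/2}+\sqrt{1-\beta}\prod_j\phi_{sj},\tag{3.2}$$

$$y_s\le C_1+C_1(1+\nu_s)^{-r/2}\prod_jy_{sj}.\tag{3.3}$$

At depth $k$, with $\nu=\nu_{vi}$ and $g_i=\sum_jQ_v(i,j)/\mu_j$,

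$$\tilde{\mathbb E}\,\overline W_{vi}=e^{-\nu}\big[e^{g_i\nu}-(1-1/m)g_i\nu\big].$$

The logarithm of this is at most $C\nu$, and also at most $(g_i/m-1)\nu+C\nu^2$. Since $\sum_i\mu_ig_i=m$, the linear terms cancel on summing over $i$. By (2.1), $\tilde{\mathbb E}\overline W_s\le\max\{1,\prod_j\tilde{\mathbb E}\overline W_{sj}\}$. The squared expected counts at depth $k$ below $s$ sum to at most $\nu_sN_s$. Hence

$$\log\tilde{\mathbb E}\,\overline W_s\le C\nu_s\quad(|s|=k),\qquad \log\tilde{\mathbb E}\,\overline W_s\le C\nu_sN_s\quad(|s|<k).\tag{3.4}$$

**Step 2: Small $N_s$.** Choose $\eta>1$ and $\alpha\in(0,b/2]$ such that $\omega:=\sqrt{1-\beta}\,\eta^{m-1}\mu_0^{-\alpha}<1$. Choose $t_0\ge1$ with $C_1t_0^{-b/2}\le1-\omega$. By (3.4), there is $\delta\in(0,1)$ such that $\phi_s\le\eta$ whenever $N_s\le\delta$ and $\nu_s\le t_0$.

Induction from depth $k$ towards the root now gives

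$$\phi_s\le\eta\min\{1,(t_0/\nu_s)^\alpha\}\qquad\text{whenever }N_s\le\delta.$$

Indeed, if $\nu_s>t_0$ then $|s|<k$, and (3.2) bounds $\phi_s$ by $(C_1t_0^{-b/2}+\omega)\eta(t_0/\nu_s)^\alpha$.

It follows that, once $\nu_s$ exceeds a further constant,

$$y_s\le C_1+\mu_0^{-b/2}\,y_{s0}\prod_{j\ne0}\phi_{sj}\le C_1+y_{s0}/2 .$$

For smaller $\nu_s$, $y_s$ is bounded because $\phi_s\le\eta$. Thus $y_s\le C_2$ whenever $N_s\le\delta$, for a constant $C_2\ge2C_1+1$. This proves the proposition when $\vartheta=1$.

**Step 3: Increasing $N_s$.** Suppose $\vartheta>1$. Let $\mathcal P(N,\tau)$ be the statement that every $s$ with $N_s\le N$ has $\log y_s\le\tau^2$, and has $y_s\le C_2$ if $\log\nu_s\ge\tau$. We claim that there is a constant $C_3\ge\vartheta$ such that, for $\delta\le N\le\tau$ and $\tau\ge1$,

$$\mathcal P(N,\tau)\ \Longrightarrow\ \mathcal P(\vartheta N,\,C_3\tau^{3/2}).\tag{3.5}$$

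It suffices to consider $s$ with $N<N_s\le\vartheta N$. For $0\le h\le k-|s|$, let $v_h=s0\cdots0$ have length $k-h$, so that $\nu_{v_h}=N_s\mu_0^{-h}$. Every child $v_hj$ with $j\ne0$ has $N_{v_hj}\le N_s/\vartheta\le N$, so the hypothesis applies to it.

Take $h_0=\lceil C\tau\rceil$ so large that, for $h>h_0$, these children have $\log\nu_{v_hj}\ge\tau$ and $C_1C_2^{m-1}\nu_{v_h}^{-r/2}\le e^{-ch}\le1/2$. By (3.4), $y_{v_0}\le e^{C\tau}$. By (3.3),

$$y_{v_h}\le\begin{cases}C_1+C_1e^{(m-1)\tau^2}y_{v_{h-1}},&h\le h_0,\\ C_1+e^{-ch}y_{v_{h-1}},&h>h_0.\end{cases}$$

Hence $y_{v_h}\le e^{C\tau^3}$ for $h\le h_0$, and $y_{v_h}\le2C_1+\exp\{C\tau^3-c(h^2-h_0^2)\}$ afterwards. So always $\log y_s\le C\tau^3$, and $y_s\le C_2$ once $k-|s|\ge C\tau^{3/2}$. Since $N_s\le\vartheta\tau$, the last condition holds if $\log\nu_s\ge C_3\tau^{3/2}$ with $C_3$ large. This proves (3.5).

By Step 2, $\mathcal P(\delta,\tau_0)$ holds for a constant $\tau_0\ge1$. Iterating (3.5) gives $\mathcal P(\delta\vartheta^j,\tau_j)$ with $\log\tau_j\le C(3/2)^j$. We can therefore keep $\tau_j\le\sqrt k$ with $j\ge\log_{3/2}\log k-C$. For this $j$, $\delta\vartheta^j\ge c_*(\log k)^\kappa$. ∎

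### 3.3 From the Poisson model to the chain

Assume (3.1) throughout this subsection. Call $s$ *frequent* if $|s|\le k$ and $\log\nu_s\ge k^{0.6}$, and *rare* otherwise. Frequent contexts are shorter than $k$.

**Lemma 3.4.** *Let $u$ be frequent and $t\ge1$. On the event of Lemma 3.2, and outside an event of probability $e^{-t}$, every subtree $S$ at $u$ with no rare node satisfies*

$$\frac{w(S)}{W_u}\le e^{Ct}\,4^{-m|S|}\prod_{v\in S}\nu_v^{-r/2}.$$

*Moreover, $\sum_S4^{-m|S|}\le2$.*

*Proof.* There are at most $2^{mj}$ subtrees with $|S|=j$, which gives the last claim. Apply Lemma 3.3 to each $U=\partial S$, with $\sigma_s=\nu_s$ and with $t+2m|S|+1$ in place of $t$. Since $\nu_s/2\le M_s\le2\nu_s$, a union bound gives $\sum_{\partial S}K_s\le C(t+|S|)$ for all these subtrees.

Now use (2.2), the bound $W_u\ge\beta L_u\ge c\nu_u^{-b}$, and

$$\prod_{s\in\partial S}\nu_s^{-b}\le\nu_u^{-b}\prod_{v\in S}C\nu_v^{-r}.$$

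For frequent $v$, the factor $\nu_v^{-r/2}$ absorbs any constant. ∎

Choose a constant $\zeta>0$ such that $\log\nu_s\le2k^{0.9}$ implies $|s|\ge2\zeta k$. Call $s$ *periodic* if it has a period $p\le\zeta k$. Descendants of aperiodic contexts are aperiodic.

A periodic $s$ with $|s|\ge2\zeta k$ has exactly one periodic child. Indeed, if $sj$ and $sj'$ have periods $p,p'\le\zeta k$ and $l=|s|+1$, then $j=s_{l-p}=s_{l-p-p'}=s_{l-p'}=j'$.

Let $\mathbf a^v$ be the array of counts at the depth-$k$ descendants of $v$. The next lemma is proved in Section B.

**Lemma 3.5.** *If $v$ is aperiodic, $|v|\le k$ and $\log\nu_v\le2k^{0.6}$, there is an overwhelming event $G_v$ such that, for all arrays $\mathbf z$,*

$$\mathbb P(\mathbf a^v=\mathbf z,\,G_v)\le e^{Ck\log k}\,\tilde{\mathbb P}(\mathbf a^v=\mathbf z).$$

**Proposition 3.2.** *On an overwhelming event, the posterior probability that $T$ has a rare node descending from some quiet $u$ with $\log\nu_u\ge k^{0.9}$ is at most $e^{-ck^{1.2}}$.*

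*Proof.* Call $v$ a *gate* if it is the first context on its path from the root with $\log\nu_v\le2k^{0.6}$. Gates are frequent, and every rare node in the statement descends from a quiet gate below $u$. There are $e^{O(k)}$ gates, and each has $W_v\ge\beta L_v\ge e^{-Ck}$ by (2.2).

**Aperiodic gates.** For $|s|\le k$, put $Z_s=\overline W_s$ if $s$ is rare, and

$$Z_s=\sum_jZ_{sj}\prod_{j'\ne j}\overline W_{sj'}$$

if $s$ is frequent. Then $Z_s$ bounds the total weight of the subtrees at $s$ that contain a rare node.

Let $z_s=(1+\nu_s)^{b/2}\tilde{\mathbb E}Z_s^{1/2}$. For quiet $s$, Proposition 3.1 gives $z_s\le e^k$ if $s$ is rare, and $z_s\le C\nu_s^{-r/2}\max_jz_{sj}$ if $s$ is frequent. Every path from a gate to a rare node has at least $ck^{0.6}$ steps. So $z_v\le e^{-ck^{1.2}}$ for quiet gates $v$.

Both $Z_s$ and $\overline W_s$ are functions of $\mathbf a^s$. By Markov's inequality and Lemma 3.5, the following therefore hold on an overwhelming event:

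$$Z_v\le e^{-ck^{1.2}}\quad\text{for all quiet aperiodic gates }v;\tag{3.6}$$

$$\overline W_s\le e^{k^{1.1}}\quad\text{for all quiet aperiodic }s\text{ with }\log\nu_s\le2k^{0.6}.\tag{3.7}$$

Let $\mathcal A$ be the set of trees with a rare node below a quiet aperiodic gate. By (3.6), $\pi(\mathcal A|x)\le\sum_vZ_v/W_v\le e^{-ck^{1.2}}$.

**Periodic gates.** Let $v$ be a periodic gate below a context $u$ as in the statement. Follow its periodic descendants $v=v_0,v_1,\ldots,v_l$, stopping at depth $k$ or as soon as $\nu_{v_l}\le1$. Then $l\le Ck^{0.6}$, and $\nu_{v_l}\le k^{0.1}$ because $v$ is quiet.

Lemma 3.2(a) gives $W_{v_l}\le C^{M_{v_l}}\le e^{Ck^{1.2}}$. Lemma 3.3, applied to single contexts with $\sigma_s=1$ and $t=k^{1.1}$, gives $L_s\le e^{Ck^{1.1}}$ for all $|s|<k$, on an overwhelming event. The children off the path satisfy (3.7). Iterating (2.1) along the path gives

$$W_v/(\beta L_v)\le e^{Ck^{1.7}}.$$

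Let $u'$ be the last ancestor of $v$ with $\log\nu_{u'}\ge k^{0.9}$. It is quiet, and $v$ is the only periodic gate below it. Suppose $T\notin\mathcal A$ has $v$ as a node. Cutting its subtree at $u'$ so that $v$ becomes a leaf leaves a subtree $S$ with no rare node. The subtrees that yield a given $S$ have total weight $w(S)W_v/(\beta L_v)$.

Each such $S$ contains the path from $u'$ to the parent of $v$, along which $\sum\log\nu_s\ge ck^{1.8}$. Lemma 3.4 with $t=k^{1.1}$ now gives

$$\pi(v\text{ is a node of }T,\ T\notin\mathcal A\,|\,x)\le\exp\{Ck^{1.7}-ck^{1.8}\}.$$

Summing over the gates completes the proof. ∎

## 4 Theoretical results

### 4.1 The detection threshold

**Theorem 4.1.** *There are constants $0<c_*<C_*$, depending only on $\mu,\varepsilon,\beta$, such that the following hold for any chains with hidden lag $k$ and any depths $D\ge k$.*

*(i) If $e^{\gamma k}\le n\le c_*n_k$ for some fixed $\gamma>0$, then $\pi(\{\lambda\}|x)\to1$ in probability.*

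*(ii) If $n\ge C_*n_k$, then $\pi(\mathrm{depth}(T)\ge k\,|\,x)\to1$ in probability.*

*Proof.* In (i) the root is quiet. By Proposition 3.2, trees with a rare node have vanishing posterior probability. By Lemma 3.4 with $u=\lambda$ and $t=\sqrt k$, with probability tending to one the remaining nonempty trees have posterior probability at most $2e^{C\sqrt k}n^{-r/2}\to0$.

Part (ii) follows by applying Lemma 4.1 below to the set given by Lemma 4.2. ∎

For a nonempty $B\subset A^{k-1}$, let $F$ consist of $B$ and all its ancestors, and put

$$\nu(B)=\sum_{v\in B}\nu_v,\qquad \mathcal C(B)=\sum_{v\in F}\log(2+\nu_v).$$

Write $T_o$ for the set of internal nodes of $T$.

**Lemma 4.1.** *There is a constant $C_4$ such that, for every $n$, if $\nu(B)\ge C_4\,\mathcal C(B)$ then*

$$\mathbb E\,\pi(T_o\cap B=\emptyset\,|\,x)\le Ck^5/\nu(B).$$

*Proof.* Map each tree with $T_o\cap B=\emptyset$ to the tree with internal nodes $T_o\cup F$. This map is at most $2^{|F|}$-to-one. By (2.2), splitting a leaf $v$ increases $\log w$ by at least

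$$\sum_iK_{vi}-K_v-C\log(2+M_v).$$

By convexity, $\sum_iK_{vi}\ge K_v$. For $v\in B$ we use instead that $K_{vi}$ is a maximised log-likelihood ratio, so that

$$\sum_{v\in B}\sum_iK_{vi}\ge Y:=\sum_{v\in B}\sum_{i,j}a_{vi}(j)\log\frac{Q_v(i,j)}{\mu_j}.$$

Therefore

$$\log\pi(T_o\cap B=\emptyset\,|\,x)\le-Y+\sum_{v\in B}K_v+C\sum_{v\in F}\log(2+M_v).\tag{4.1}$$

By concavity, the last sum is at most $\mathcal C(B)+Y'$, where $Y'=\sum_{v\in F}M_v/(2+\nu_v)$.

We have $\mathbb EY\ge\varepsilon\nu(B)$ by (H3), and $\mathbb EY'\le|F|\le2\mathcal C(B)$. Both $Y$ and $Y'$ are sums over time, with summands bounded by $C$ and $k$ respectively. So Lemma 3.1 gives $\mathrm{Var}\,Y\le Ck^4\nu(B)$ and $\mathrm{Var}\,Y'\le Ck^5|F|$.

Fix a small $\alpha>0$. Apply Chebyshev's inequality to $Y$ and $Y'$, and Lemma 3.3 to $U=B$ with $\sigma_s=1$ and $t=\alpha\nu(B)$. Outside an event of probability $O(k^5/\nu(B))$, the right side of (4.1) is at most

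$$-\varepsilon\nu(B)/2+C\alpha\nu(B)+C\,\mathcal C(B).$$

For small $\alpha$ and large $C_4$, this is at most $-\varepsilon\nu(B)/4$. ∎

**Lemma 4.2.** *If $n\ge C_*n_k$ with $C_*$ large enough, there is a set $B$ with $\nu(B)\ge\max\{k^6,\,C_4\mathcal C(B)\}$.*

*Proof.* Let $J=\lceil\log_{3/2}\log_2k\rceil+12$, and put

$$e_i=\lceil(3/2)^i\rceil+1,\qquad d_i=\min\{2^{e_i},\lfloor\sqrt k\rfloor\},\qquad \Pi_i=d_1\cdots d_i,\qquad\Pi_0=1.$$

Let $B$ consist of all words $0\cdots0\,w_Jw_{J-1}\cdots w_1$ of length $k-1$, where $w_i$ has length $d_i$ and contains one 1 and otherwise zeros. Then $|B|=\Pi_J\ge\lfloor\sqrt k\rfloor^{13}\ge k^6$. Every $v\in B$ has the same expected count

$$\nu_*=n\mu_0^{k-1}\vartheta^{-J}\ge cn/n_k.$$

Since $\sum_{1\le j<i}(3/2)^j=2(3/2)^i-3$, we have $2e_i-\sum_{j<i}e_j\le8-i$. Hence

$$d_i^2/\Pi_{i-1}\le2^{8-i}\tag{4.2}$$

up to and including the first index with $d_i=\lfloor\sqrt k\rfloor$. After that index $d_i$ is constant and $\Pi_{i-1}$ at least doubles at each step, so (4.2) holds for all $i$.

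A node $h$ levels above $B$ contributes at most $C(1+h)\log(2+\nu_*)$ to $\mathcal C(B)$. At most $d_i|B|/\Pi_{i-1}$ nodes of $F$ end inside the block $w_i$, and they have $h\le id_i$. At most $k$ further nodes lie on the initial run of zeros. So

$$\mathcal C(B)\le C\log(2+\nu_*)\Big(k^2+|B|\sum_ii\,2^{8-i}\Big)\le C|B|\log(2+\nu_*).$$

As $\nu(B)=|B|\nu_*$, it suffices that $\nu_*$ exceed a large constant. ∎

**Interpretation of the exponent.** A split $h$ levels above depth $k$ costs about $h$ nats, so a path of length $\tau$ costs about $\tau^2$. Suppose a context can pay for such a path. A context $\vartheta$ times more frequent can then collect about $\tau$ side branches, each with surplus $\tau^2$, and so can pay for a path of length $\tau^{3/2}$. Reaching length $k$ takes $\log_{3/2}\log k$ rounds, each costing a factor $\vartheta$ in the sample size.

### 4.2 Coverage of the lag

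Define the *coverage* of a tree by

$$\rho(T)=\sum_{v\in T_o,\ |v|=k-1}\mu(v).$$

This is the stationary probability that the context used by $T$ reaches lag $k$. Let $V$ be the variance of $\log\mu_{X_0}$, and let $\Phi$ be the standard normal distribution function.

**Theorem 4.2.** *Suppose $\mu$ is not uniform, $D\ge k$, and $(\log n-kH(\mu))/\sqrt{kV}\to z\in[-\infty,\infty]$. Then*

$$\mathbb E\sum_T\pi(T|x)\,|\rho(T)-\Phi(z)|\to0.$$

*Proof.* Let $|v|=k-1$. If $\log\nu_v\ge k^{1/4}$, then Lemma 4.1 applies to $B=\{v\}$, because $\mathcal C(B)\le k\log(2+\nu_v)+Ck^2$. So $\mathbb E\pi(v\notin T_o|x)\to0$, uniformly in such $v$.

If $\log\nu_v\le-k^{1/4}$, take the ancestor $u$ that lies $h=\lfloor ck^{1/4}\rfloor$ levels above $v$, with $c$ so small that $\nu_u\le e^{-k^{1/4}/2}$. When $M_u=0$, the posterior below $u$ equals the prior. So $\mathbb E\pi(v\in T_o|x)\le\nu_u+(1-\beta)^h\to0$, again uniformly.

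By the central limit theorem for $\log\mu(v)$, these two sets of contexts have $\mu$-masses tending to $\Phi(z)$ and $1-\Phi(z)$. ∎

Since $\log(1/\mu_0)<H(\mu)$, there is an exponentially wide range of sample sizes in which the posterior is sure that the lag exists but almost never uses it.

### 4.3 The entropy posterior

Let $\bar H=H(T,\theta)$ be the entropy rate of a chain drawn from the posterior. By (H3), the true entropy rate is at most $H(\mu)-\varepsilon$.

**Theorem 4.3.** *Suppose $\mu_0>\mu_1$ and $k\le D\le k+\sqrt k$. With probability tending to one, some $n\in[n_k/k,kn_k]$ satisfies*

$$\mu_{m-1}/4\le\pi(\{\lambda\}|X_{-D+1}^n)\le1/2.$$

*Nevertheless, for every $\eta>0$,*

$$\max_{n_k/k\le n\le kn_k}\pi\big(|\bar H-H(\mu)|>\eta\,\big|\,X_{-D+1}^n\big)\to0\quad\text{in probability.}$$

*Proof.* We work on the events of Lemma 3.2 and Proposition 3.2, intersected over all $n$ in the range.

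A new observation $j$ multiplies $\pi(\{\lambda\}|x)$ by at least $(a_\lambda(j)+1/2)/(n+m/2)\ge\mu_{m-1}/2$. The first claim follows from Theorem 4.1, by taking the first $n>c_*n_k$ at which this posterior probability is at most $1/2$.

**Good pasts.** Put $R=\lceil\log^2k\rceil$ and $\ell=k-\lceil Ck^{0.9}\rceil$. Since $\vartheta>1$, a context of length at most $k$ with $R$ nonzero symbols is quiet. For large $C$, a context of length at most $\ell$ with exactly $R$ nonzero symbols has $\log\nu_s\ge k^{0.9}$.

Call a past in $A^D$ *good* if at least $R$ of its most recent $\ell$ symbols are nonzero. By Proposition 3.2, with posterior probability $1-o(1)$, every good past selects a frequent leaf. Fix such a tree. The number of bad pasts, and hence of rare leaves, is at most $(mk)^Rm^{D-\ell}\le e^{Ck^{0.9}}$.

**Parameters.** Given the tree, $\theta_s(j)=G_j/G$, where the $G_j$ are independent $\mathrm{Gamma}(a_s(j)+1/2)$ variables and their sum $G$ is independent of $\theta_s$. Lemma 3.2(b) and Chernoff's bound show that, with probability $1-o(1)$, all leaves with $|s|<k$ and $\nu_s\ge k^{10}$ have $|\theta_s-\mu|\le C/k$.

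Every other leaf is rare and has $M_s\le k^{12}$, by Lemma 3.2(a). For such a leaf, writing $\Pr$ and $E$ for the law of the gamma variables,

$$\Pr(\theta_s(1)<t)\le2\Pr(G_1<2t\,EG)\le Ck^6\sqrt t.$$

So, with probability $1-o(1)$, every leaf has $\theta_s(1)\ge\exp(-k^{0.95})$.

**The sampled chain.** Run the chain with these parameters from any past for $t=\lceil\exp(k^{0.96})\rceil$ steps. From any state, a run of $R$ ones has probability at least $\exp(-Rk^{0.95})$. So such a run appears with probability $1-o(1)$.

After the run, the past stays good for at least $\ell-R$ steps. For it then to turn bad, some $\ell-R$ consecutive symbols, all generated from good pasts, must include fewer than $R$ nonzero ones. This has probability at most $te^{-ck}=o(1)$.

The stationary law of the sampled chain therefore gives mass $1-o(1)$ to good pasts. On these, $H(\theta_s)=H(\mu)+o(1)$. Hence $\bar H=H(\mu)+o(1)$, uniformly in $n$. ∎

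## 5 Concluding remarks

The BCT posterior discovers a hidden lag through its most frequent contexts, at the sample size (1.1). For a non-uniform marginal, it extends the discovery to typical contexts only exponentially later. A posterior that is confident of long memory and sharply concentrated in the entropy rate can thus still miss the entropy rate by a fixed amount.

Some questions remain. We have not shown that $c_*$ and $C_*$ can be taken equal, and we have not treated zero transition probabilities or subexponential $n$ in Theorem 4.1(i). For uniform $\mu$, the threshold is of order $m^k$, and Theorems 4.2 and 4.3 do not apply. In that case (2.1) resembles a Derrida–Retaux recursion with a cost that grows linearly in the height, and it would be interesting to determine the order of its transition.

## References

Csiszár, I. and Talata, Z. (2006). Context tree estimation for not necessarily finite memory processes, via BIC and MDL. *IEEE Trans. Inform. Theory* 52.

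de la Peña, V., Klass, M. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32.

Derrida, B. and Retaux, M. (2014). The depinning transition in presence of disorder: a toy model. *J. Stat. Phys.* 156.

Garivier, A. and Leonardi, F. (2011). Context tree selection: a unifying view. arXiv:1011.2424.

Giacomin, G., Lacoin, H. and Toninelli, F. (2010). Hierarchical pinning models, quadratic maps and quenched disorder. *Probab. Theory Related Fields* 147.

Jacquet, P. and Szpankowski, W. (1994). Autocorrelation on words and its applications. *J. Combin. Theory Ser. A* 66.

Kim, J. and Ročková, V. (2023). On mixing rates for Bayesian CART. arXiv:2306.00126.

Kontoyiannis, I. (2022). Context-tree weighting and Bayesian Context Trees: asymptotic and non-asymptotic justifications. arXiv:2211.02676.

Kontoyiannis, I., Mertzanis, L., Panotopoulou, A., Papageorgiou, I. and Skoularidou, M. (2022). Bayesian Context Trees: modelling and exact inference for discrete time series. arXiv:2007.14900.

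Lyons, T. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.

Ost, G. and Takahashi, D. Y. (2023). Sparse Markov models for high-dimensional inference. arXiv:2202.08007.

Papageorgiou, I. and Kontoyiannis, I. (2022). Posterior representations for Bayesian Context Trees: sampling, estimation and convergence. arXiv:2202.02239.

Willems, F., Shtarkov, Y. and Tjalkens, T. (1995). The context-tree weighting method: basic properties. *IEEE Trans. Inform. Theory* 41.

# Supplementary material

## A Proofs of results from Section 3.1

By (H2), $Q_v=\varepsilon\mathbf 1\mu+(1-\varepsilon)R_v$, where $R_v$ is stochastic and preserves $\mu$. So $Q_v$ contracts functions of $\mu$-mean zero by the factor $1-\varepsilon$, both in $L^2(\mu)$ and in the supremum norm.

### A.1 Proof of Lemma 3.1

On $L^2(\mu^{\otimes k})$, the transition operators of the chain and of the i.i.d. process are

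$$Pf(vi)=\sum_jQ_v(i,j)f(jv),\qquad P_0f(vi)=\sum_j\mu_jf(jv).$$

Put $\mathcal V(f)=\sum_v\mu(v)\mathrm{Var}_\mu f(\cdot\,v)=\|f\|^2-\|P_0f\|^2$. The function $(P-P_0)f$ has mean zero in $i$, so it is orthogonal to $P_0f$. Its squared norm is at most $(1-\varepsilon)^2\mathcal V(f)$. Hence

$$\|f\|^2-\|Pf\|^2\ge\varepsilon\mathcal V(f)\ge\varepsilon\|(P-P_0)f\|^2.$$

If $f$ has mean zero, then $P_0^kf=0$, so $P^kf=\sum_{t=0}^{k-1}P_0^{k-1-t}(P-P_0)P^tf$. The Cauchy–Schwarz inequality and telescoping give

$$\|P^kf\|^2\le\frac k\varepsilon\big(\|f\|^2-\|P^kf\|^2\big).$$

Thus $\|P^kf\|^2\le\|f\|^2/(1+\varepsilon/k)$. For states $s,s'\in A^k$ and $t\ge k^4$, it follows that

$$\Big|\frac{P^t(s,s')}{\mu(s')}-1\Big|\le\mu_{m-1}^{-k}(1+\varepsilon/k)^{-\lfloor t/k\rfloor/2}\le e^{-ct/k^2}.$$

The Markov property gives the first claim. The variance bound follows by summing covariances, bounding those at lags below $2k^4$ by $\mathbb Ef^2$. The last claim follows by iteration, since $(1+e^{-ck^2})^{e^{O(k)}}\le2$. ∎

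### A.2 Proof of Lemma 3.2

For (b), split the times into residue classes modulo $2k^4$. By Lemma 3.1, the law of the count in each class is at most twice a binomial law, whose mean is at least $ck^6$. By Chernoff's bound, a relative deviation of $1/k$ has probability at most $Ce^{-ck^4}$. This proves (b), and also (a) for $|s|<\sqrt k$.

Now let $|s|\ge\sqrt k$. Given the symbols before time $i$, the expected number of occurrences of $s$ in $(i,n]$ is at most

$$\sum_{t=1}^{2k^4}(1-\varepsilon)^{\min\{t,|s|\}}+2\nu_s\le\Lambda:=C(1+\nu_s),$$

by (H2) and Lemma 3.1. As in Khas'minskii's lemma, successive conditioning gives $\mathbb E\binom{M_s}{j}\le\Lambda^j$. So $\mathbb E(1+1/(2\Lambda))^{M_s}\le2$, and (a) fails at $s$ with probability at most $2e^{-ck^{1.1}}$. ∎

### A.3 Proof of Lemma 3.3

Let $Q_v^*(j,i)=\mu_iQ_v(i,j)/\mu_j$. This matrix is stochastic and preserves $\mu$. Given vectors $\xi_s\in\mathbb R^m$, the contraction property gives functions $g_{s,v}$ on $A$ with

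$$(\mathrm{Id}-Q_v^*Q_v)g_{s,v}=\xi_s-\mu\cdot\xi_s,\qquad\|g_{s,v}\|_\infty\le C|\xi_s|.$$

Suppose $s\in U$ and $v\in A^{k-1}$ occur at time $i$, and write $g=g_{s,v}$. Then

$$\xi_s(X_i)-\mu\cdot\xi_s=\big[g(X_i)-Q_vg(X_{i-k})\big]+\big[Q_vg(X_{i-k})-Q_v^*Q_vg(X_i)\big].$$

The contexts $s$ and $v$ are determined by $X_{i-k+1}^{i-1}$. So the first bracket has mean zero given $X_{-\infty}^{i-1}$, and the second has mean zero given $X_{i-k+1}^\infty$. At most one $s\in U$ occurs at each time.

Summing over $i$ therefore gives a forward and a backward martingale. Apply Hoeffding's lemma to each, and combine the two bounds by the Cauchy–Schwarz inequality. With $\Delta_s=a_s-M_s\mu$ and a constant $C_5$, this gives

$$\mathbb E\exp\sum_{s\in U}\Big(\xi_s\cdot\Delta_s-\tfrac12C_5M_s|\xi_s|^2\Big)\le1.$$

Integrating over independent $\xi_s\sim N(0,(C_5\sigma_s)^{-1}\mathrm{Id})$ yields

$$\mathbb E\prod_{s\in U}(1+M_s/\sigma_s)^{-m/2}\exp\Big\{\frac{|\Delta_s|^2}{2C_5(M_s+\sigma_s)}\Big\}\le1.$$

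Relative entropy is at most the $\chi^2$ distance, so $M_sK_s\le C|\Delta_s|^2$. Markov's inequality completes the proof. ∎

## B Proof of Lemma 3.5

Let $\ell=\lfloor e^{c'k}\rfloor$, with $c'>0$ so small that $\ell\le\sqrt n$ and $\ell(1-\varepsilon)^{\zeta k}\le e^{-ck}$. Fill $\{1,\ldots,n\}$ with as many blocks of length $\ell$ as possible, separated by gaps of length $2k^4$. Let $q$ be the number of blocks, and let $\Gamma$ be the set of remaining times. Then $|\Gamma|\le ne^{-ck}$.

**Exceptional occurrences.** Call an occurrence of $v$ *bad* if it lies in $\Gamma$, or comes within $\ell$ steps of the previous one. Since $v$ is aperiodic, its occurrences are more than $\zeta k$ apart. So, given the past at an occurrence, any later occurrence prescribes at least $\zeta k$ new symbols. By (H2) and Lemma 3.1, the next occurrence is bad with conditional probability at most

$$\ell(1-\varepsilon)^{\zeta k}+2|\Gamma|\mu(v)\le e^{-ck}.$$

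The same bound holds for the first occurrence.

Put $M^*=k^{1.1}(1+\nu_v)=e^{o(k)}$. Let $G_v$ be the event that $M_v\le M^*$ and fewer than $\log k$ occurrences are bad. The chance of at least $\log k$ bad occurrences among the first $M^*$ is at most $(M^*e^{-ck})^{\log k}$. With Lemma 3.2(a), this shows that $G_v$ is overwhelming.

Let $\mathbf a'$ be the array formed from the occurrences that are alone in their block. Every omitted occurrence is bad or is followed by a bad one. So on $G_v$, $\mathbf a'$ is obtained from $\mathbf a^v$ by deleting at most $2\log k$ occurrences.

**The remaining occurrences.** Index the cells of the array by $e$, and let $\Lambda_e$ be their expected counts, so that $\sum_e\Lambda_e=\nu_v$. Let $p_e$ be the probability that a given block contains exactly one occurrence, and that it falls in cell $e$. Then $qp_e\le\Lambda_e$.

Let $p=\sum_ep_e$, and let $Y$ be the number of occurrences in a block. Then

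$$\ell\mu(v)\ge p\ge\mathbb EY-\mathbb EY(Y-1)\ge\ell\mu(v)(1-2e^{-ck}).$$

Since $\nu_v\le e^{o(k)}$, this gives $qp\ge\nu_v-o(1)$ and $pM^*=o(1)$. By Lemma 3.1 and the multinomial formula, every array $\mathbf z'$ with total at most $M^*$ satisfies

$$\mathbb P(\mathbf a'=\mathbf z')\le2(1-p)^{q-M^*}\prod_e\frac{(qp_e)^{z'_e}}{z'_e!}\le3\,\tilde{\mathbb P}(\mathbf a^v=\mathbf z').$$

Finally, fix $\mathbf z$ with total at most $M^*$, as otherwise there is nothing to prove. At most $e^{Ck\log k}$ arrays $\mathbf z'$ arise from it by at most $2\log k$ deletions. Each deletion multiplies the Poisson probability by at most $M^*/\min_e\Lambda_e\le e^{Ck}$. Summing the last display over these arrays proves the lemma. ∎
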